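\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\Cfb}{\mathcal{C}_{\mathrm{fb}}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{The Capacity Region of the Weight-Constrained Noiseless Multiaccess Channel with a Uniform Additive State Known to Both Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noiseless two-encoder multiaccess channel $Y=X_1+X_2+S$ over a finite abelian group. The messages are independent, and the state $S$ is uniform and known non-causally to both encoders. For binary inputs under Hamming weight constraints, Kotagiri and Laneman found the capacity region when one encoder is informed. We determine how far their region can be enlarged by informing the other. Under Hamming weight constraints, over every finite abelian group, the capacity region is obtained by time sharing between their scheme and its mirror image. Thus only one encoder needs to use the state at any time. Feedback does not enlarge the region, and outside it the probability of correct decoding decays exponentially. In the binary case the region is strictly smaller than the state-free region for all weight constraints in $(0,1/2)$.

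The converse comes from an outer bound that holds for arbitrary input constraints. For a channel whose input alphabets are parabolas over a large prime field, this bound shows that the state costs asymptotically at least one third of the sum capacity. With feedback, one third is the exact worst case in our model: two thirds of every rate pair achievable without state and without feedback remains achievable.
\end{abstract}

\section{Introduction}\label{sec:intro}
Two encoders send independent messages $W_1$ and $W_2$ to one decoder over the multiaccess channel (MAC)
\begin{equation}\label{eq:channel}
Y_j=X_{1,j}+X_{2,j}+S_j,\qquad j=1,\dots,n.
\end{equation}
Addition is in a finite abelian group $G$, and the state sequence $S^n$ is uniform on $G^n$. Both encoders know $S^n$ before transmission begins, and the decoder does not know it. Each encoder has its own input constraint and sees only its own message.

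For $G=\mathbb{Z}_2$ and Hamming weight constraints, this is the binary noiseless MAC with maximum entropy state of Kotagiri and Laneman \cite{KL}, except that they inform only the first encoder. We ask how much is gained by informing the second.

\subsection{Motivation}
Suppose that two parties embed messages in one binary host sequence, and that party $k$ may flip a fraction $p_k\le 1/2$ of its bits. If only the first party sees the host, the capacity region is \cite[Cor.~2]{KL}
\begin{equation}\label{eq:KL}
R_2\le h_2(p_2),\qquad R_1+R_2\le h_2(p_1),
\end{equation}
where $h_2$ is the binary entropy function. The budget of the second party adds nothing to the sum rate.

It is natural to attribute this loss to the second party's ignorance of the host. The Gaussian model, also treated in \cite{KL}, supports this view, since there the state costs nothing once every encoder knows it. Moreover, (\ref{eq:channel}) has no noise, so a single informed user loses nothing, and neither do two informed users who share their messages. We show that a loss remains when the messages are independent, and we compute it.

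\subsection{Background}
Gel'fand and Pinsker \cite{GP} determine the single-user capacity with non-causal state at the encoder. Costa \cite{Costa} shows that dirty paper coding (DPC) removes a Gaussian state from a Gaussian channel at no cost in rate. The same holds for the Gaussian MAC with all encoders informed \cite{GP2,KSS}. Single-user DPC can incur a loss when the noise is not Gaussian. The loss for the binary symmetric channel is computed in \cite{ZSE,BCW}, and Cohen and Zamir \cite{CZ} obtain an unbounded loss from noise supported on a difference set.

For the MAC with one informed encoder, \cite{KL} gives a general inner bound as well as the region (\ref{eq:KL}). The Gaussian version is studied further in \cite{PZEK,YLSP}. Philosof and Zamir \cite{PZ} solve the binary noiseless MAC with two independent uniform states, each known to one encoder. The converses in these two solved binary models come from giving the state to the decoder or from letting the encoders share both messages.

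The closest work to ours is that of Khina, Philosof, Erez, and Zamir \cite{KPEZ}, who study the binary channel (\ref{eq:channel}) with both encoders informed. They find the sum capacity, which equals the capacity with full cooperation. They also give an achievable region based on successive decoding (``onion peeling''), which falls short of the state-free region. To our knowledge, the capacity region has remained open. The two converse arguments just mentioned cannot settle it, because here each gives a region that contains the state-free region.

For MACs with feedback and with state known to both encoders, Wu, Vishwanath, and Arapostathis \cite{WVA} give bounds in terms of auxiliary random variables, and state a capacity formula of that type for a class that includes binary adder channels. We do not use these results.

\subsection{Main Contributions and Organization of the Paper}
All of our converse results concern two encoders, a uniform state, and no noise.

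Our main result, Theorem~\ref{thm:hamming}, is the capacity region under Hamming weight constraints for every finite abelian group. The direct part is time sharing between the scheme behind (\ref{eq:KL}) and the same scheme with the encoders exchanged. Its ingredients are in \cite{KL,KPEZ}. The contribution is the converse, which also allows feedback and is an exponential strong converse.

The converse has two steps. Theorem~\ref{thm:outer} reduces the problem, for arbitrary input constraints, to one channel use in which the first input is a function of the state. A sharp maximal inequality, Lemma~\ref{lem:max}, then shows that under weight constraints it is best for this function to cancel the state completely or not at all.

Under weight constraints the state does not reduce the sum capacity. Theorem~\ref{thm:loss} gives other input constraints under which it removes asymptotically at least one third of the sum capacity, and shows that with feedback no larger fraction can be lost.

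Section~\ref{sec:not} defines the model. Section~\ref{sec:general} gives bounds for general input constraints. Section~\ref{sec:hamming} treats weight constraints, and Section~\ref{sec:loss} treats the worst-case loss. Section~\ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

\section{Notations and Definitions}\label{sec:not}
Logarithms are to base two. We write $S_j^n=(S_j,\dots,S_n)$ and $S^n=S_1^n$. For a vector $u$, $\|u\|_r$ is the $\ell^r$ norm with respect to counting measure. For a matrix $K$, $\|K\|_r$ is the norm of $u\mapsto Ku$ on $\ell^r$.

The group $G$ has $m\ge2$ elements. Encoder $k\in\{1,2\}$ has an alphabet $\calX_k\subseteq G$, a budget $p_k\ge0$, and a cost function $c_k:\calX_k\to[0,\infty)$ that vanishes on at least one letter. The message $W_k$ is uniform on $\{1,\dots,M_k\}$, and $W_1$, $W_2$, $S^n$ are independent.

\begin{definition}
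An $(M_1,M_2,n)$ \emph{code} specifies $X_k^n$ as a function of $(W_k,S^n)$ for $k=1,2$, and an estimate of $(W_1,W_2)$ as a function of $Y^n$. In a \emph{feedback code}, $X_{k,j}$ is a function of $(W_k,S^n,Y^{j-1})$. In both cases we require $\sum_j c_k(X_{k,j})\le np_k$ for all messages and states. The probability that the estimate is correct is denoted $P_c$.
\end{definition}

\begin{definition}
A pair $(R_1,R_2)$ of nonnegative rates is \emph{achievable} if there are $(\lceil2^{nR_1}\rceil,\lceil2^{nR_2}\rceil,n)$ codes with $P_c\to1$. The \emph{capacity region} $\calC$ is the closure of the set of achievable pairs. The region $\Cfb$ is defined in the same way with feedback codes.
\end{definition}

\begin{definition}
The \emph{state-free region} $\calC_0$ is the capacity region of $Y=X_1+X_2$, without feedback and under the same input constraints.
\end{definition}

By the MAC coding theorem \cite[Ch.~4]{EK}, $\calC_0$ consists of the rate pairs with
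\begin{equation}\label{eq:clean}
R_1\le H(X_1|Q),\quad R_2\le H(X_2|Q),\quad R_1+R_2\le H(X_1+X_2|Q),
\end{equation}
where $Q$ is finite, $X_1$ and $X_2$ are independent given $Q$, and $\E c_k(X_k)\le p_k$.

\section{General Input Constraints}\label{sec:general}
Every statement in this section also holds with the encoders exchanged.

\subsection{Inner Bounds for the Capacity Region}
\begin{proposition}\label{prop:inner}
Let $X_1\in\calX_1$ and $X_2\in\calX_2$ be independent, with $\E c_k(X_k)\le p_k$ and $H(X_1)\ge H(X_2)$.
\begin{enumerate}
\item[(i)] If $R_2\le H(X_2)$ and $R_1+R_2\le H(X_1)$, then $(R_1,R_2)\in\calC$. Encoder~2 need not use the state.
\item[(ii)] If $R_1\le H(X_1)$, $R_2\le H(X_2)$, and $R_1+R_2\le H(X_1+X_2)$, then $\frac23(R_1,R_2)\in\Cfb$.
\end{enumerate}
\end{proposition}

\pf Part (i) is the inner bound of \cite[Thm.~1]{KL} with auxiliary variable $X_1+S$. Part (ii) adds a cooperative second block, following Gaarder and Wolf \cite{GW}. Appendix~\ref{app:inner} proves both. \done

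\subsection{Outer Bound for the Capacity Region}
\begin{definition}\label{def:Gamma}
For $\kappa>0$ and $\lambda=(\lambda_1,\lambda_2)\in[0,\infty)^2$, let
\begin{equation}\label{eq:Gamma}
\Gamma(\kappa,\lambda)=\max\big[H(S|Y)+\kappa H(Y|S)-\lambda_1\E c_1(X_1)-\lambda_2\E c_2(X_2)\big].
\end{equation}
The maximum is over all joint distributions of $(S,X_2)$ on $G\times\calX_2$ and all functions $f:G\to\calX_1$, with $X_1=f(S)$ and $Y=X_1+X_2+S$. Here $S$ need not be uniform.
\end{definition}

\begin{theorem}\label{thm:outer}
For all $\kappa>0$ and $\lambda\in[0,\infty)^2$, every $(M_1,M_2,n)$ feedback code satisfies
\begin{equation}\label{eq:outer}
(1+\kappa)\log\frac1{P_c}\ \ge\ \log M_1+(1+\kappa)\log M_2-n\big[\lambda_1p_1+\lambda_2p_2+\Gamma(\kappa,\lambda)\big].
\end{equation}
In particular, $R_1+(1+\kappa)R_2\le\lambda_1p_1+\lambda_2p_2+\Gamma(\kappa,\lambda)$ on $\Cfb$.
\end{theorem}

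\pf See Appendix~\ref{app:outer}. \done

\noindent\textit{Remarks:}
\begin{itemize}
\item The proof does not use the fact that encoder~2 is ignorant of $W_1$. In effect, we give both messages to the encoder whose rate has the larger weight, and only to that encoder.
\item The proof uses the telescoping identity of the Gel'fand--Pinsker converse \cite{GP}. In place of Fano's inequality it conditions on correct decoding, as in \cite{GE,TW}.
\end{itemize}

We bound $\Gamma$ by a matrix norm. This is an instance of the familiar duality between entropy inequalities and norm inequalities; see, e.g., \cite{CC}.

\begin{lemma}\label{lem:norm}
Let $r=1+\kappa$. For $f:G\to\calX_1$, define a matrix indexed by $G\times G$ by
\[
K_f(s,y)=2^{-[\lambda_1c_1(f(s))+\lambda_2c_2(y-s-f(s))]/r}
\]
if $y-s-f(s)\in\calX_2$, and $K_f(s,y)=0$ otherwise. Then $\Gamma(\kappa,\lambda)\le\max_f\log\|K_f\|_r^r$.
\end{lemma}

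\pf Fix $f$ and a distribution as in Definition~\ref{def:Gamma}. Put $u(y)=\Pr(Y=y)^{1/r}$, so that $\|u\|_r=1$. Jensen's inequality gives $\log\sum_z g(z)\ge H(Z)+\E\log g(Z)$ for every $g\ge0$ and every finite random variable $Z$. Apply this first to the sum over $s$ and then, for each $s$, to the sum over $y$:
\begin{align*}
\log\|K_fu\|_r^r&\ge H(S)+r\,\E\log(K_fu)(S)\\
&\ge H(S)+rH(Y|S)+r\,\E\log K_f(S,Y)-H(Y).
\end{align*}
The last line equals the expression maximized in (\ref{eq:Gamma}). \done

\section{Hamming Weight Constraints}\label{sec:hamming}
In this section $\calX_1=\calX_2=G$, $c_k(0)=0$, and $c_k(x)=1$ for $x\ne0$. For $0\le a\le1-1/m$, let
\[
h_m(a)=-a\log a-(1-a)\log(1-a)+a\log(m-1).
\]
This is the entropy of a letter that is zero with probability $1-a$ and is otherwise uniform on $G\setminus\{0\}$. It is strictly increasing and strictly concave in $a$.

\subsection{The Capacity Region}
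\begin{definition}\label{def:R}
Let $\calR(p_1,p_2)$ be the set of nonnegative pairs $(R_1,R_2)$ such that
\begin{subequations}\label{eq:region}
\begin{align}
R_1&\le\theta h_m(a_1)+(1-\theta)h_m(b_1),\\
R_2&\le\theta h_m(a_2)+(1-\theta)h_m(b_2),\\
R_1+R_2&\le\theta h_m(a_1)+(1-\theta)h_m(b_2)
\end{align}
\end{subequations}
for some $\theta\in[0,1]$ and some $a_1\ge a_2$ and $b_1\le b_2$ in $[0,1-1/m]$ with
\[
\theta a_k+(1-\theta)b_k\le p_k,\qquad k=1,2.
\]
\end{definition}

\begin{theorem}\label{thm:hamming}
Under Hamming weight constraints $p_1,p_2>0$, for every finite abelian group,
\[
\calC=\Cfb=\calR(p_1,p_2).
\]
For every rate pair outside this region there is an $\eta>0$ such that every feedback code with $M_1\ge2^{nR_1}$ and $M_2\ge2^{nR_2}$ has $P_c\le2^{-n\eta}$.
\end{theorem}

The converse needs the following inequality, which is proved in Appendix~\ref{app:max}. For $u\in\mathbb{R}^m$, let $\bar u$ be the average of its entries, and let $e=(1,0,\dots,0)$.

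\begin{lemma}\label{lem:max}
Let $r>1$, $\rho=r/(r-1)$, $0<\delta\le1$, and $0\le\xi\le1$. Define $(Cu)_s=(1-\delta)u_s+\delta\bar u$ and $N=\|Ce\|_\rho^{-r}$. Then every $u\in[0,\infty)^m$ satisfies
\begin{equation}\label{eq:max}
\sum_{s}\max\big\{(Cu)_s^r,\ \xi\|Cu\|_\infty^r\big\}\le\max\Big\{1,\frac{1+(m-1)\xi}{N}\Big\}\|u\|_r^r .
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm:hamming}:}

\emph{Achievability.} The two corner points of (\ref{eq:region}) are
\begin{align*}
&\theta\big(h_m(a_1),\,0\big)+(1-\theta)\big(h_m(b_1),\,h_m(b_2)-h_m(b_1)\big),\\
&\theta\big(h_m(a_1)-h_m(a_2),\,h_m(a_2)\big)+(1-\theta)\big(0,\,h_m(b_2)\big).
\end{align*}
To reach either one, use Proposition~\ref{prop:inner}(i) with budgets $(a_1,a_2)$ for a fraction $\theta$ of the time. For the remaining time, use it with budgets $(b_1,b_2)$ and the encoders exchanged.

\emph{A bound on $\Gamma$.} For $w>0$ and $\mu\ge0$, let
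\[
\Phi_w(\mu)=\max_{0\le a\le1-1/m}\big[wh_m(a)-\mu a\big]=w\log\big(1+(m-1)2^{-\mu/w}\big).
\]
We claim that
\begin{equation}\label{eq:GammaH}
\Gamma(\kappa,\lambda)\le\max\big\{\Phi_{1+\kappa}(\lambda_2),\ \Phi_1(\lambda_1)+\Phi_\kappa(\lambda_2)\big\}.
\end{equation}
Put $r=1+\kappa$, $\xi=2^{-\lambda_1}$, $\tau=2^{-\lambda_2/r}$, $D=1+(m-1)\tau$, and $\delta=m\tau/D$. The matrix $DC$ has diagonal entries $1$ and off-diagonal entries $\tau$. Hence, for $u\ge0$,
\[
(K_fu)_s^r=\xi^{c_1(f(s))}D^r(Cu)_{s+f(s)}^r\le D^r\max\big\{(Cu)_s^r,\ \xi\|Cu\|_\infty^r\big\}.
\]
Lemma~\ref{lem:max} gives $\|K_f\|_r^r\le\max\{D^r,(1+(m-1)\xi)D^r/N\}$. We have $\log D^r=\Phi_{1+\kappa}(\lambda_2)$ and $\log(1+(m-1)\xi)=\Phi_1(\lambda_1)$. Since $r/\rho=\kappa$, we also have
\[
\log(D^r/N)=\kappa\log\big(1+(m-1)\tau^\rho\big)=\Phi_\kappa(\lambda_2).
\]
Now (\ref{eq:GammaH}) follows from Lemma~\ref{lem:norm}.

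\emph{Converse.} The set of $(p_1,p_2,R_1,R_2)$ with $(R_1,R_2)\in\calR(p_1,p_2)$ is convex. Indeed, to mix two choices of parameters, merge their first phases, merge their second phases, average the weights within each merged phase, and use the concavity of $h_m$. For fixed $\kappa>0$, the function
\[
\sigma(p)=\max\{R_1+(1+\kappa)R_2:(R_1,R_2)\in\calR(p)\}
\]
is therefore concave and nondecreasing on $[0,\infty)^2$. At the interior point $p=(p_1,p_2)$ it has a supergradient $\lambda\in[0,\infty)^2$, so that
\begin{equation}\label{eq:super}
\sigma(a,b)-\lambda_1a-\lambda_2b\le\sigma(p)-\lambda_1p_1-\lambda_2p_2\qquad\text{for all }a,b\ge0.
\end{equation}

Let $a,b\in[0,1-1/m]$. Taking $\theta=0$ gives $\sigma(0,b)\ge(1+\kappa)h_m(b)$. Also $\sigma(a,b)\ge h_m(a)+\kappa h_m(b)$: take $\theta=1$ if $a\ge b$, and use the previous bound if $a<b$. Substitute these two bounds in (\ref{eq:super}) and maximize over $a$ and $b$. Together with (\ref{eq:GammaH}), this gives
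\[
\lambda_1p_1+\lambda_2p_2+\Gamma(\kappa,\lambda)\le\sigma(p).
\]
By Theorem~\ref{thm:outer}, every feedback code with $M_k\ge2^{nR_k}$ then satisfies
\begin{equation}\label{eq:exponent}
\frac1n\log\frac1{P_c}\ge\frac{R_1+(1+\kappa)R_2-\sigma(p)}{1+\kappa}.
\end{equation}

Finally, let $(R_1,R_2)\notin\calR(p)$. The region is compact, convex, and closed under decreasing a rate. Hence a linear functional with nonnegative coefficients strictly separates the pair from it. After a small perturbation the coefficients are positive and distinct. Definition~\ref{def:R} is symmetric in the encoders, so we may take the coefficients to be $(1,1+\kappa)$ with $\kappa>0$. The right side of (\ref{eq:exponent}) is then positive. \done

\noindent\textit{Remarks:}
\begin{itemize}
\item For $m=2$, restricting Definition~\ref{def:R} to $\theta=1$ gives (\ref{eq:KL}). The whole benefit of informing encoder~2 is thus that the encoders can take turns in the informed role.
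\item For $m=2$, (\ref{eq:GammaH}) needs neither lemma. The map $s\mapsto s+f(s)$ is constant or bijective. If it is constant, then $H(S|Y)\le H(S)=H(X_1)$. If it is bijective, then $H(S|Y)=H(X_2|Y)\le H(X_2)$. In both cases $H(Y|S)\le H(X_2)$.
\item For $m>2$, encoder~1 can also cancel part of the state, such as one coordinate of $\mathbb{Z}_2^2$, and leave the rest to encoder~2. Lemma~\ref{lem:max} shows that this does not help under weight constraints. It can help under other constraints. If $G=\mathbb{Z}_2^2$ and each encoder controls one coordinate at no cost, then the sum capacity is $2$, while Proposition~\ref{prop:inner}(i) gives $1$.
\item The error analysis in Appendix~\ref{app:inner} holds for each fixed state sequence. Hence $\calR(p_1,p_2)$ is achievable for every state distribution, and the uniform state is the worst case.
\end{itemize}

\subsection{Corner Points}
Let $a*b=a(1-b)+b(1-a)$.

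\begin{corollary}\label{cor:corner}
Let $0<p_1,p_2\le1-1/m$ and $p^*=1-2^{-h_m(p_2)}$. The largest $R_1$ with $(R_1,h_m(p_2))\in\calC$ is
\begin{equation}\label{eq:corner}
R_1^*=\begin{cases}
h_m(p_1)-h_m(p_2),&p_1\ge p^*,\\[1mm]
p_1\log\dfrac{(m-1)(1-p^*)}{p^*},&p_1\le p^*.
\end{cases}
\end{equation}
If $m=2$ and $0<p_1,p_2<1/2$, then $R_1^*<h_2(p_1*p_2)-h_2(p_2)$, and $\calC$ is a proper subset of $\calC_0$.
\end{corollary}

\pf Since $h_m$ is strictly concave and increasing, $R_2=h_m(p_2)$ forces encoder~2 to use weight $p_2$ in each phase of positive length. Thus $R_1^*$ is the maximum of $\theta[h_m(a)-h_m(p_2)]$ over $\theta\in[0,1]$ and $a\in[p_2,1-1/m]$ with $\theta a\le p_1$. Because $h_m(a)-ah_m'(a)=-\log(1-a)$, the tangent from the origin to $a\mapsto h_m(a)-h_m(p_2)$ touches it at $p^*\in[p_2,1-1/m]$. The maximum is therefore attained at $a=\max\{p_1,p^*\}$ and $\theta=p_1/a$, which gives (\ref{eq:corner}).

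Under the binary assumptions this $a$ is less than $1/2$. Hence
\[
R_1^*<\theta\big[h_2(a*p_2)-h_2(p_2)\big]\le h_2(p_1*p_2)-h_2(p_2),
\]
where the second inequality uses concavity. By (\ref{eq:clean}), the right side is achievable together with $R_2=h_2(p_2)$ when there is no state. Also $\calR(p_1,p_2)\subseteq\calC_0$, because $H(X_1+X_2)\ge\max_kH(X_k)$ for independent inputs. \done

For $m=2$, (\ref{eq:corner}) is the single-user DPC capacity with Bernoulli$(p_2)$ noise \cite{ZSE,BCW}. So when encoder~2 sends at full rate, its signal harms encoder~1 exactly as much as noise would. For $p_1\ge p^*$ this corner already belongs to (\ref{eq:KL}), and informing encoder~2 does not move it.

\subsection{Numerical Example}
Table~\ref{tab:num} compares (\ref{eq:KL}), Theorem~\ref{thm:hamming}, and the state-free region in the binary case. The second pair of budgets is one of those used in \cite{KL}. Informing encoder~2 restores the sum capacity, as was known from \cite{KPEZ}. It restores neither corner point.

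\begin{table}[ht]
\centering
\caption{Binary channel, rates in bits. A dash means that $R_2=h_2(p_2)$ is not achievable.}\label{tab:num}
\begin{tabular}{c|l|ccc}
$(p_1,p_2)$&&Encoder 1 informed&Both informed&No state\\\hline
$(0.1,0.1)$&largest $R_1$ at $R_2=h_2(p_2)$&0&0.138&0.211\\
&largest $R_2$ at $R_1=h_2(p_1)$&0&0.138&0.211\\
&largest $R_1+R_2$&0.469&0.722&0.722\\\hline
$(0.2,0.3)$&largest $R_1$ at $R_2=h_2(p_2)$&--&0.050&0.077\\
&largest $R_2$ at $R_1=h_2(p_1)$&0&0.187&0.236\\
&largest $R_1+R_2$&0.722&1&1
\end{tabular}
\end{table}

\section{Worst-Case Loss}\label{sec:loss}
We now return to general input constraints and ask what fraction of $\calC_0$ the state can remove. The example below is in the spirit of the difference-set noise of \cite{CZ}. Here the structured signal is the other user's codeword, which may be designed with knowledge of the state.

\subsection{Inner and Outer Bounds}
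\begin{definition}
For an odd prime $\ell$, the \emph{parabola channel} has $G=\mathbb{F}_\ell^2$, zero costs, and alphabets
\[
\calX_1=\{(t,t^2):t\in\mathbb{F}_\ell\},\qquad\calX_2=\{(t,-t^2):t\in\mathbb{F}_\ell\}.
\]
\end{definition}

\begin{theorem}\label{thm:loss}
\begin{enumerate}
\item[(i)] Every channel of Section~\ref{sec:not} satisfies $\frac12\calC_0\subseteq\calC$ and $\frac23\calC_0\subseteq\Cfb$.
\item[(ii)] For the parabola channel, $\calC_0$ contains the pair with $R_1=R_2$ and $R_1+R_2=(2-1/\ell)\log\ell$, whereas every pair in $\Cfb$ satisfies
\begin{equation}\label{eq:parabola}
R_1+2R_2\le2\log\ell+1,\qquad 2R_1+R_2\le2\log\ell+1.
\end{equation}
\end{enumerate}
\end{theorem}

\pf (i) The corner points of (\ref{eq:clean}) are averages of the corner points for the individual values of $Q$. By time sharing, it suffices to treat constant $Q$. By symmetry, assume $H(X_1)\ge H(X_2)$. Then $(R_1+R_2)/2\le H(X_1)$, and the two inclusions follow from the two parts of Proposition~\ref{prop:inner}.

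(ii) Take independent uniform inputs with parameters $t_1$ and $t_2$. Their sum is $(t_1+t_2,(t_1+t_2)(t_1-t_2))$. It determines $(t_1,t_2)$ unless $t_1+t_2=0$. In that case, which has probability $1/\ell$, there remain $\ell$ equally likely pairs. So $H(X_1+X_2)=(2-1/\ell)\log\ell$, which proves the first claim.

For (\ref{eq:parabola}), take $\kappa=1$ and $\lambda=(0,0)$. Let $(Au)(v)=\sum_{x\in\calX_2}u(v+x)$, so that $(K_fu)(s)=(Au)(s+f(s))$. The characters of $G$ form an orthogonal basis of eigenvectors of $A$, with eigenvalues
\[
\sum_{t\in\mathbb{F}_\ell}\exp\big(2\pi i(\alpha t-\beta t^2)/\ell\big),\qquad\alpha,\beta\in\mathbb{F}_\ell .
\]
If $\beta\ne0$, this is a Gauss sum of modulus $\sqrt\ell$. If $\beta=0$ and $\alpha\ne0$, it vanishes.

Write $u=u'+u''$, where $u'$ is constant and $u''$ has mean zero. Then $K_fu'=\ell u'$. The map $s\mapsto s+f(s)$ is at most $\ell$-to-one, because $|\calX_1|=\ell$. Hence
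\[
\|K_fu''\|_2^2\le\ell\|Au''\|_2^2\le\ell^2\|u''\|_2^2 .
\]
It follows that $\|K_fu\|_2\le\ell(\|u'\|_2+\|u''\|_2)\le\sqrt2\,\ell\|u\|_2$. Lemma~\ref{lem:norm} gives $\Gamma(1,\lambda)\le2\log\ell+1$, and Theorem~\ref{thm:outer} gives the first inequality in (\ref{eq:parabola}). The second follows by exchanging the encoders. \done

\subsection{Asymptotic Analysis}
\begin{corollary}\label{cor:ratio}
Consider all channels of Section~\ref{sec:not} for which $\calC_0$ has positive sum capacity. The infimum of the ratio of the sum capacity of $\Cfb$ to that of $\calC_0$ is exactly $2/3$. With $\calC$ in place of $\Cfb$, the infimum lies in $[1/2,2/3]$.
\end{corollary}

\pf The lower bounds are Theorem~\ref{thm:loss}(i). Adding the inequalities in (\ref{eq:parabola}) gives $R_1+R_2\le\frac43\log\ell+\frac23$. Divide by $(2-1/\ell)\log\ell$ and let $\ell\to\infty$. \done

\noindent\textit{Remarks:}
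\begin{itemize}
\item On the parabola channel, either encoder alone achieves its state-free rate $\log\ell$. With Theorem~\ref{thm:loss}, this shows that $\Cfb/\log\ell$ converges to the quadrilateral with vertices $(0,0)$, $(1,0)$, $(2/3,2/3)$, and $(0,1)$.
\item The loss in sum capacity is at least $(2/3-1/\ell)\log\ell-2/3$ bits. It is positive for $\ell\ge5$ and unbounded in $\ell$.
\end{itemize}

\section{Conclusions}\label{sec:concl}
We found the capacity region of the noiseless additive two-encoder MAC under weight constraints when both encoders know a uniform state. In the binary case it is the time-sharing closure of the region of \cite{KL} and its mirror image, and feedback adds nothing. In contrast to the Gaussian channel, informing every encoder does not remove the effect of the state. Under other input constraints the state can even cost a constant fraction of the sum capacity.

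We have not determined the capacity region for a nonuniform state, for a noisy channel, or for more than two encoders. Without feedback, we have only placed the worst-case ratio of Corollary~\ref{cor:ratio} between $1/2$ and $2/3$.

\appendix

\subsection{Proof of Proposition~\ref{prop:inner}}\label{app:inner}
There is nothing to prove if $H(X_1)=0$. Otherwise, since the regions are closed, we may shrink the rates slightly. We thus assume that the constraints on $R_1$ and $R_1+R_2$ are strict, and that $R_2<H(X_2)$ or $R_2=0$. Put $M_k=\lceil2^{nR_k}\rceil$.

Round the probabilities of $X_k$ down to multiples of $1/n$, and give the remaining mass to a letter of zero cost. Let $\calT_k$ be the resulting type class. Its sequences have cost at most $np_k$, and $|\calT_k|=2^{nH(X_k)+o(n)}$. Fix a small $\epsilon>0$ and let $\nu=2^{n\epsilon}/|\calT_1|$.

\subsubsection{Encoding and Decoding}
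For each message $w_1$, form a bin $\calB(w_1)\subseteq G^n$ by including each sequence with probability $\nu$. All these choices are independent. Fix an order on $G^n$.

Encoder~1 finds the first sequence $v^n\in s^n+\calT_1$ that lies in $\calB(w_1)$ and sends $v^n-s^n$. If there is none, it sends letters of zero cost. Encoder~2 uses $M_2$ fixed distinct codewords $x_2^n(w_2)\in\calT_2$. The decoder forms the list
\[
\calL=\{(w_1',w_2'):y^n-x_2^n(w_2')\in\calB(w_1')\}.
\]

\subsubsection{Analysis of Probability of Error}
Fix $(w_1,w_2,s^n)$. Encoder~1 fails with probability $(1-\nu)^{|\calT_1|}\le\exp(-2^{n\epsilon})$. Suppose that it selects $v^n$. Then $(w_1,w_2)\in\calL$. Given this selection, each event $\{\tilde v^n\in\calB(w_1')\}$ with $(w_1',\tilde v^n)\ne(w_1,v^n)$ has probability $0$ or $\nu$.

The codewords of encoder~2 are distinct, so a wrong pair enters $\calL$ only through such an event. The expected number of wrong pairs is therefore at most
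\begin{equation}\label{eq:list}
M_1M_2\nu=2^{n(R_1+R_2-H(X_1)+\epsilon)+o(n)}.
\end{equation}
In part (i) this tends to zero for small $\epsilon$. Averaging over messages and states shows that some choice of bins has $P_c\to1$.

\subsubsection{The Second Block}
For part (ii), run the same code and use the feedback at the end of the block. Encoder~1 recovers $x_2^n$, and hence $w_2$. Encoder~2 recovers $v^n$. This identifies $w_1$ unless $v^n$ lies in a second bin, which has probability at most $M_1\nu\to0$. So with probability tending to one, both encoders know both messages and the list.

By (\ref{eq:list}) and Markov's inequality, $|\calL|\le1+2^{n\epsilon}M_1M_2\nu$ with probability tending to one. Since $R_1+R_2<H(X_1+X_2)\le2H(X_1)$, we have
\[
R_1+R_2-H(X_1)<\tfrac12H(X_1+X_2).
\]
For small $\epsilon$, the position of the true pair in $\calL$ is thus a message whose rate over $n'=\lceil n/2\rceil$ further channel uses is bounded away from $H(X_1+X_2)$ from below.

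The encoders send this position together. Round the joint distribution of $(X_1,X_2)$ to a joint type of length $n'$ as above, using a pair of letters of zero cost. The sums of the pairs of sequences of this joint type form a type class $\calT$ of size $2^{n'H(X_1+X_2)+o(n)}$. Fix one such decomposition of each sequence in $\calT$. The two encoders can now act as a single informed encoder with input set $\calT$.

Apply the construction above with fresh bins, with $\calT$ in place of $\calT_1$, and with no second user. It conveys the position with vanishing error probability. An encoder that detects a failure sends letters of zero cost, so the input constraints always hold. The total length is $n+\lceil n/2\rceil$, which proves (ii).

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
\subsubsection{One Channel Use}
We first show that every joint distribution of $(S,X_1,X_2)$ on $G\times\calX_1\times\calX_2$, with $Y=X_1+X_2+S$, satisfies
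\begin{equation}\label{eq:oneletter}
H(S)-H(Y)+(1+\kappa)H(Y|S,X_1)\le\Gamma(\kappa,\lambda)+\lambda_1\E c_1(X_1)+\lambda_2\E c_2(X_2).
\end{equation}
Realize the distribution as follows. Let $F:G\to\calX_1$ be a random function, independent of $S$, such that $F(s)$ has the distribution of $X_1$ given $S=s$. Put $X_1=F(S)$. Draw $X_2$ from its conditional distribution given $(S,X_1)$, with no further dependence on $F$. Then
\[
H(S)=H(S|F),\qquad H(Y)\ge H(Y|F),\qquad H(Y|S,X_1)=H(Y|S,F).
\]
The left side of (\ref{eq:oneletter}) is therefore at most $H(S|Y,F)+\kappa H(Y|S,F)$. Apply (\ref{eq:Gamma}) for each value of $F$ and average.

\subsubsection{Conditioning on Correct Decoding}
Assume $P_c>0$ and put $\Delta=\log(1/P_c)$. From now on, all entropies and expectations are conditioned on the event of correct decoding. The triple $(W_1,W_2,S^n)$ is then uniform on a set of size $P_cM_1M_2m^n$. It determines $Y^n$, and $Y^n$ determines $(W_1,W_2)$. Hence
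\begin{align}
H(S^n|Y^n,W_1)&=H(W_1,W_2,S^n)-H(Y^n)\ge\log(M_1M_2)-\Delta,\label{eq:e1}\\
H(Y^n|S^n,W_1)&=H(W_1,W_2,S^n)-H(W_1,S^n)\ge\log M_2-\Delta.\label{eq:e2}
\end{align}
Let $U_j=(W_1,Y^{j-1},S_{j+1}^n)$. Then
\begin{align*}
&\log M_1+(1+\kappa)\log M_2-(1+\kappa)\Delta\\
&\quad\stackrel{(a)}{\le}H(S^n|Y^n,W_1)+\kappa H(Y^n|S^n,W_1)\\
&\quad=H(S^n|W_1)-H(Y^n|W_1)+(1+\kappa)H(Y^n|S^n,W_1)\\
&\quad\stackrel{(b)}{=}\sum_{j=1}^n\big[H(S_j|U_j)-H(Y_j|U_j)+(1+\kappa)H(Y_j|W_1,S^n,Y^{j-1})\big]\\
&\quad\stackrel{(c)}{\le}\sum_{j=1}^n\big[H(S_j|U_j)-H(Y_j|U_j)+(1+\kappa)H(Y_j|U_j,S_j,X_{1,j})\big]\\
&\quad\stackrel{(d)}{\le}n\big[\Gamma(\kappa,\lambda)+\lambda_1p_1+\lambda_2p_2\big],
\end{align*}
where:\\
$(a)$ combines (\ref{eq:e1}) and (\ref{eq:e2});\\
$(b)$ uses the chain rule and the telescoping sum of
\[
H(Y^{j-1},S_j^n|W_1)-H(Y^j,S_{j+1}^n|W_1)=H(S_j|U_j)-H(Y_j|U_j);
\]
$(c)$ holds because $(U_j,S_j,X_{1,j})$ is a function of $(W_1,S^n,Y^{j-1})$, with or without feedback;\\
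$(d)$ applies (\ref{eq:oneletter}) for each value of $U_j$, and then the input constraints, which hold for every outcome and so survive the conditioning.

This is (\ref{eq:outer}).

\subsection{Proof of Lemma~\ref{lem:max}}\label{app:max}
The matrix $C$ is symmetric and doubly stochastic, so $\|Cu\|_r\le\|u\|_r$. This settles the case $\delta=1$, in which $Cu$ is constant. Assume $\delta<1$ and $u\ne0$.

Then $Ce$ is a probability vector that is neither uniform nor a point mass. Hence $1<N<m$, and
\[
\xi_0=\frac{N-1}{m-1}\in(0,1).
\]
Put $v=Cu$, and label the coordinates $1,\dots,m$ so that $v_1=\|v\|_\infty$. Since $(Cu)_1=\langle Ce,u\rangle$, H\"older's inequality gives, for every $u\ge0$,
\begin{equation}\label{eq:holder}
N(Cu)_1^r\le\|u\|_r^r .
\end{equation}

It suffices to prove (\ref{eq:max}) for $\xi=\xi_0$. Decreasing $\xi$ from $\xi_0$ does not increase the left side and leaves the right side unchanged. Increasing it adds at most $(m-1)(\xi-\xi_0)v_1^r$ to the left side, because the term $s=1$ does not change. By (\ref{eq:holder}), this is at most the amount added to the right side.

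Let $\calO=\{s:v_s^r<\xi_0v_1^r\}$ and $j=|\calO|$, and note that $1\notin\calO$. We must show
\begin{equation}\label{eq:star}
j\xi_0v_1^r+\sum_{s\notin\calO}v_s^r\le\|u\|_r^r .
\end{equation}
This holds if $j=0$, so assume $j\ge1$.

\subsubsection{The Case $1<r\le2$}
Replace the entries of $u$ on $\calO$ by their average. This leaves $\bar u$ and the left side of (\ref{eq:star}) unchanged, and it does not increase the right side. We may therefore assume that $v$ takes a single value $v_0$ on $\calO$, and this value is the smallest entry of $v$. Now (\ref{eq:star}) reads
\begin{equation}\label{eq:star2}
\|u\|_r^r-\|v\|_r^r\ge j(\xi_0v_1^r-v_0^r).
\end{equation}

We compare $v$ with $v'=(v_1,v_0,\dots,v_0)$, whose average satisfies $\bar v'\le\bar v$. For $1\le z\le1/(1-\delta)$, put
\[
b_s(z)=zv_s-(z-1)\bar v,\qquad b'_s(z)=zv'_s-(z-1)\bar v'.
\]
The vector $b(z)$ moves along the segment from $v$ to $u$, so it is nonnegative. Write $b_0(z)$ for its value on $\calO$. The two values $b_1'$ and $b_0'$ taken by $b'(z)$ are $b_1$ and $b_0$, each increased by $(z-1)(\bar v-\bar v')\ge0$. In particular, the endpoint $u'=b'(1/(1-\delta))$ is nonnegative. It satisfies $Cu'=v'$.

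Differentiating in $z$ gives
\begin{align*}
\frac{d}{dz}\|b\|_r^r&=\frac rm\sum_{s<t}\big(b_s^{r-1}-b_t^{r-1}\big)(v_s-v_t)\\
&\stackrel{(a)}{\ge}\frac{rj}{m}\big(b_1^{r-1}-b_0^{r-1}\big)(v_1-v_0)\\
&\stackrel{(b)}{\ge}\frac{rj}{m}\big((b_1')^{r-1}-(b_0')^{r-1}\big)(v_1-v_0)=\frac{j}{m-1}\,\frac{d}{dz}\|b'\|_r^r,
\end{align*}
where:\\
$(a)$ keeps the pairs $\{1,s\}$ with $s\in\calO$ and drops the others, which are nonnegative;\\
$(b)$ holds because $t\mapsto t^{r-1}$ is concave, so its increment over an interval does not grow when the interval moves to the right.

Integrate over $z$ and apply (\ref{eq:holder}) to $u'$:
\[
\|u\|_r^r-\|v\|_r^r\ge\frac{j}{m-1}\big(\|u'\|_r^r-\|v'\|_r^r\big)\ge\frac{j}{m-1}\big((N-1)v_1^r-(m-1)v_0^r\big).
\]
This is (\ref{eq:star2}).

\subsubsection{The Case $r>2$}
Here $1<\rho<2$, and we argue by duality. Let $N_1=1+j\xi_0$, let $N_s=0$ for $s\in\calO$, and let $N_s=1$ otherwise. The left side of (\ref{eq:star}) is $L=\sum_sN_sv_s^r$. We show below that every $w\ge0$ that vanishes on $\calO$ satisfies
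\begin{equation}\label{eq:dual}
\|Cw\|_\rho^\rho\le\sum_{s\notin\calO}N_s^{1-\rho}w_s^\rho .
\end{equation}
For $w_s=N_sv_s^{r-1}$, the right side equals $L$. Then $L=\langle Cw,u\rangle\le L^{1/\rho}\|u\|_r$, which is (\ref{eq:star}).

To prove (\ref{eq:dual}), scale $w$ so that $\bar w=1$. In particular, $w_1\le m$. Define the convex function
\[
\psi(t)=\big((1-\delta)t+\delta\big)^\rho+\rho\delta(t-1),\qquad t\ge0.
\]
Then $\|Cw\|_\rho^\rho=\sum_s\psi(w_s)$. We have $\psi(0)=-\beta$, where $\beta=\rho\delta-\delta^\rho>0$. By the convexity of $t^\rho$,
\begin{equation}\label{eq:psi1}
\psi(t)\le(1-\delta)t^\rho+\delta\big(1+\rho(t-1)\big)\le t^\rho .
\end{equation}
This handles the coordinates outside $\calO\cup\{1\}$. It remains to show $\psi(w_1)-j\beta\le N_1^{1-\rho}w_1^\rho$. For this it suffices to prove, for $0\le t\le m$,
\begin{equation}\label{eq:scalar}
\psi(t)\le g(t):=\min_{0\le z\le m-1}\big[z\beta+t^\rho(1+z\xi_0)^{1-\rho}\big].
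\end{equation}

Define $\omega>0$ by $(\rho-1)\xi_0\omega^\rho=\beta$. The expression in brackets is convex in $z$ and is stationary where $1+z\xi_0=t/\omega$. Consequently:
\begin{itemize}
\item $g(t)=t^\rho$ for $t\le\omega$;
\item $g$ is affine on $[\omega,N\omega]$;
\item $g(t)=(m-1)\beta+N^{1-\rho}t^\rho$ for $t\ge N\omega$.
\end{itemize}
We prove two facts:
\begin{align}
\psi(t)&\le(m-1)\beta+N^{1-\rho}t^\rho\qquad\text{for }0\le t\le m,\label{eq:psi2}\\
N\omega&\le m.\label{eq:omega}
\end{align}
Given these, (\ref{eq:scalar}) holds on $[0,\omega]$ by (\ref{eq:psi1}), and on the nonempty interval $[N\omega,m]$ by (\ref{eq:psi2}). It then holds on $[\omega,N\omega]$ as well, since $\psi$ is convex and $g$ is affine there.

\emph{Proof of (\ref{eq:psi2}).} The function $F(z)=((1-\delta)t+\delta z)^\rho+(m-1)(\delta z)^\rho$ is convex for $z\ge0$, and
\[
F(t/m)=t^\rho\|Ce\|_\rho^\rho=N^{1-\rho}t^\rho .
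\]
Since $0<\rho-1<1$ and $t\le m$, Jensen's inequality gives
\[
F'(1)=\rho\delta\big[((1-\delta)t+\delta)^{\rho-1}+(m-1)\delta^{\rho-1}\big]\le\rho\delta m\Big(\frac{(1-\delta)t}{m}+\delta\Big)^{\rho-1}\le\rho\delta m .
\]
Hence $F(1)\le F(t/m)+\rho\delta(m-t)$. This is (\ref{eq:psi2}), because $\psi(t)-(m-1)\beta=F(1)-\rho\delta(m-t)$.

\emph{Proof of (\ref{eq:omega}).} Put $\zeta=m/N>1$. Let $T$ be a random variable on $[0,1-\delta]$ with $\Pr(T\le t)=(\delta/(1-t))^\rho$. It has an atom $\delta^\rho$ at zero and density $\rho\delta^\rho(1-t)^{-\rho-1}$ on $(0,1-\delta)$. Using
\[
\frac{d}{dt}\Big(\frac{1+(m-1)t}{1-t}\Big)^\rho=\rho m\,\frac{(1+(m-1)t)^{\rho-1}}{(1-t)^{\rho+1}},
\]
we obtain
\[
\E\big(1+(m-1)T\big)^{\rho-1}=\frac{\big(1+(m-1)(1-\delta)\big)^\rho+(m-1)\delta^\rho}{m}=m^{\rho-1}\|Ce\|_\rho^\rho=\zeta^{\rho-1}.
\]
Direct integration also gives
\[
\E(1-T)=\delta^\rho+\frac{\rho(\delta-\delta^\rho)}{\rho-1}=\frac{\beta}{\rho-1}.
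\]
Since $0<\rho-1<1$, Jensen's inequality yields
\[
\zeta\le1+(m-1)\E T=m-\frac{(m-1)\beta}{\rho-1}.
\]
Therefore
\[
\omega^\rho=\frac{(m-1)\beta}{(\rho-1)(N-1)}\le\frac{m-\zeta}{N-1}=\zeta\le\zeta^\rho .
\]
So $\omega\le\zeta=m/N$, which is (\ref{eq:omega}). This proves the lemma.

\end{document}
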